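# A sharp quantitative equivalence between discrete and continuous edge-convex maximization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tardella proved that if a function is convex along the edge directions of a pointed polyhedron $P\subset\mathbb R^n$, then its maximum points form a union of faces. We strengthen this to an inequality that is uniform over all such polyhedra. If the function $f$ is bounded above and $v$ is its largest value at a vertex, then
$$v-f((1-t)x+ty)\ \ge\ c_n\,t^n\,(v-f(y))\qquad(x,y\in P,\ 0\le t\le 1),$$
where $c_n>0$ depends only on $n$. For bounded $P$ we deduce an error bound with exponent $1/n$ for nearly optimal points.

The exponents $n$ and $1/n$ cannot be improved. The constant $c_n$ may be replaced by 1 for boxes and simplices, but for general polytopes it must decrease at least exponentially with $n$.

## 1. Introduction

Let $P\subset\mathbb R^n$ be a polyhedron whose vertex set $V_P$ is nonempty, and let $f:P\to\mathbb R$. We compare the problems
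$$\text{(CP)}\quad \max\{f(x):x\in P\}\qquad\text{and}\qquad\text{(DP)}\quad\max\{f(x):x\in V_P\}.$$
Their values are denoted by $v(\mathrm{CP})$ and $v(\mathrm{DP})$, and the solution set of CP by $P_{\max}$. An *edge vector* is a vector parallel to a bounded or unbounded edge of $P$. We call $f$ *edge-convex* if it is convex on each segment $[x,y]\subset P$ for which $y-x$ is an edge vector.

The main result of Tardella [16, proposition 2.1 and corollary 3.1.1] is that, for edge-convex $f$, the two problems are *equivalent*: $P_{\max}$ is a union of faces of $P$. Further vertex optimality theorems were given by Hwang and Rothblum [5], Apkarian and Tuan [1] and Tardella [17]. They have been applied to convex envelopes [10] and, in the box case, to sparse polynomial optimization [8]. Directionally convex functions are also known to be locally Lipschitz, with constants depending on the directions [9]. To our knowledge, none of these results controls a whole face in terms of one *nearly* optimal point, uniformly in $P$.

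We prove that, if $f$ is edge-convex and bounded above, the gap $u=v(\mathrm{DP})-f$ is nonnegative and satisfies
$$u((1-t)x+ty)\ \ge\ c_n\,t^n\,u(y)\qquad\text{for all }x,y\in P,\ t\in[0,1], \tag{1}$$
where
$$c_n=(2m)^{-3mn},\qquad m=100n^2+1. \tag{2}$$
Tardella's theorem is the case in which the left side of (1) vanishes. The points $x,y$ may lie on the boundary, and $f$ need not be continuous. The constant does not depend on the number of facets or on the angles between the edges.

If $f$ is convex along all *circuits* of an inequality description of $P$, then (1) follows easily from conformal decomposition [14], which is also the standard tool for circuit walks [11]; see remark 4.1. The difficulty is that edge vectors admit no such decomposition, already in $\mathbb R^3$. Section 2 provides a substitute and proves (1). Section 3 applies it to CP and DP.

Sections 4 and 5 show that the exponent in (1) is optimal and that the best constant is at most $e^{-\Omega(n)}$. The value (2) is $e^{-O(n^3\log n)}$, and we do not determine the exact order of the best constant.

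We write $\operatorname{int}$, $\operatorname{ri}$ and $\operatorname{co}$ for interior, relative interior and convex hull, and $|\cdot|$ for the Euclidean norm. Besides basic convex analysis [15], we use two standard facts. First, the feasible directions at a vertex are generated by the edges leaving it, so the edge vectors of a face span the linear space parallel to that face. Second, the recession cone of $P$ is generated by the directions of the unbounded edges.

## 2. A quantitative maximum principle

In propositions 2.1–2.4 we assume that $\dim P=n$.

**DEFINITION 2.1**

For $z\in\operatorname{int}P$ and $w\in\mathbb R^n$ let
$$g_z(w)=\inf\{\lambda>0:z+w/\lambda\in P\},$$
$$\rho_z(w)=\min\Big\{\sum_j g_z(s^j):\ w=\sum_j s^j,\ \text{each } s^j\text{ an edge vector}\Big\}.$$

The function $g_z$ is sublinear and measures a step as a fraction of the longest feasible step in the same direction. The function $\rho_z$ is the corresponding cost when only edge vectors are allowed. Our aim is to bound $\rho_z$ in terms of $g_z$.

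Translate $z$ to the origin and omit the subscript. Put
$$h(\theta)=\sup_{x\in P}\theta\cdot x\ \ge 0,\qquad D=\{h<\infty\},\qquad K=\{h\le1\}.$$
The cone $D$ is defined by the inequalities $\theta\cdot d\le0$, where $d$ ranges over the directions of the unbounded edges. On $D$ we have $h(\theta)=\max_{v\in V_P}\theta\cdot v$. The set $K$ is compact and convex, has nonempty interior, and satisfies $g(w)=\max_{\theta\in K}\theta\cdot w$.

After fixing a unit vector for each oriented edge direction, $\rho(w)$ is the value of a feasible linear program with nonnegative costs and $n$ equality constraints. Hence the minimum is attained with at most $n$ summands, and duality gives
$$\rho(w)=\max_{\zeta\in\widehat K}\zeta\cdot w,\qquad \widehat K=\{\zeta:\ \zeta\cdot s\le g(s)\text{ for every edge vector }s\}. \tag{3}$$
We have $K\subset\widehat K\subset D$, because $g$ vanishes on recession directions.

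The first result adapts the interpolation proof of the Sudakov–Fernique inequality [2], with the hypothesis imposed on edge vectors only. Related comparisons based on edge lengths were obtained by Winter [18] from the matrix of Izmestiev [6].

**PROPOSITION 2.1**

Let $B$ be an $n\times n$ matrix, let $E=\{B\xi:|\xi|\le1\}$, and assume $\theta+E\subset D$. Suppose that $b\in\mathbb R^n$ satisfies $|b\cdot s|\le|B^{\mathrm T}s|$ for every edge vector $s$. Then, with $\mu=1/(2\sqrt n)$,
$$h(\theta+\mu b)+h(\theta-\mu b)\le2\max_{\theta+E}h .$$

*Proof*

For each direction $d$ of an unbounded edge we have $\theta\cdot d+|B^{\mathrm T}d|\le0$. In particular $\theta\pm b\in D$. Since $h$ is continuous on $D$, we may add a small vector of $\operatorname{int}D$ to $\theta$ and assume that these inequalities are strict.

On the interior of the normal cone of a vertex $v$ we have $\nabla h=v$. Two such cones share an $(n-1)$-dimensional face exactly when their vertices $v,v'$ are adjacent, and that face is orthogonal to $v-v'$. By the divergence theorem, the distributional Hessian of $h$ on $\operatorname{int}D$ is
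$$\sum_{[v,v']\text{ an edge}}\frac{(v-v')(v-v')^{\mathrm T}}{|v-v'|}\,\omega_{vv'},$$
where $\omega_{vv'}$ is surface measure on the common face. Let $\tilde h$ be the convolution of $h$ with a smooth probability density of small support. Away from the boundary of $D$, its Hessian $H$ is then a nonnegative combination of matrices $ss^{\mathrm T}$ with $s$ an edge vector. Therefore
$$\operatorname{tr}\big(H\,(BB^{\mathrm T}-bb^{\mathrm T})\big)\ge0. \tag{4}$$

Let $U$ be uniformly distributed in the unit ball. For $\eta>0$ and $\lambda\in[0,1]$ put
$$A_\lambda=\big((1-\lambda)bb^{\mathrm T}+\lambda BB^{\mathrm T}+\eta^2I\big)^{1/2},\qquad \phi(\lambda)=\mathbb E\,\tilde h(\theta+A_\lambda U).$$
Since $|A_\lambda d|\le|B^{\mathrm T}d|+\eta|d|$, all the points $\theta+A_\lambda U$ lie in one compact subset of $\operatorname{int}D$ when $\eta$ is small. We integrate by parts on the ball, using $\xi=-\nabla(1-|\xi|^2)/2$. With $H$ evaluated at $\theta+A_\lambda U$, this gives
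$$\phi'(\lambda)=\mathbb E\,[\nabla\tilde h\cdot A'_\lambda U]
=\mathbb E\Big[\frac{1-|U|^2}{2}\operatorname{tr}(HA_\lambda A'_\lambda)\Big]
=\mathbb E\Big[\frac{1-|U|^2}{4}\operatorname{tr}\big(H\,(A_\lambda^2)'\big)\Big].$$
By (4), $\phi(0)\le\phi(1)$. Removing the smoothing and letting $\eta\to0$, we obtain
$$\mathbb E\,h(\theta+U_1b)\le\max_{\theta+E}h .$$

We have $\mathbb EU_1^2=1/(n+2)$ and $\mathbb EU_1^4=3/((n+2)(n+4))$. For $n\ge2$, Hölder's inequality yields
$$\mathbb E|U_1|\ge\frac{(\mathbb EU_1^2)^{3/2}}{(\mathbb EU_1^4)^{1/2}}=\frac{\sqrt{(n+4)/3}}{n+2}\ge\mu .$$
For $n=1$ we have $\mathbb E|U_1|=\mu$. The function $\chi(t)=h(\theta+tb)+h(\theta-tb)$ is convex and nondecreasing on $[0,1]$. Jensen's inequality therefore gives $\chi(\mu)\le\mathbb E\chi(|U_1|)=2\,\mathbb Eh(\theta+U_1b)$. ∎

We next show that $h$ grows at most polynomially on the way from $K$ to a point of $\widehat K$. We need the following theorem of Hildebrand [4] and Fox [3]. *Every closed, convex, pointed cone $C\subset\mathbb R^n$ with nonempty interior has a logarithmically homogeneous self-concordant barrier $\psi$ with parameter $n$.*

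Such a $\psi$ is of class $C^3$ on $\operatorname{int}C$, has positive definite Hessian, and tends to $+\infty$ at every boundary point. For $p\in\operatorname{int}C$ write $\|k\|_p^2=k^{\mathrm T}\nabla^2\psi(p)k$. The following properties are standard [12, chapter 5; 13, chapter 2]:

- **(B1)** $\psi(\lambda p)=\psi(p)-n\log\lambda$ for $\lambda>0$. Hence $-\nabla\psi(p)\cdot p=n$ and $\nabla^2\psi(p)p=-\nabla\psi(p)$.
- **(B2)** If $\|k\|_p\le1/2$, then $p+k\in\operatorname{int}C$ and $\psi(p+k)\le\psi(p)+\nabla\psi(p)\cdot k+\|k\|_p^2$.
- **(B3)** $\|k\|_p\le-\nabla\psi(p)\cdot k$ for every $k\in C$.

**PROPOSITION 2.2**

For every $\zeta\in\widehat K$ there is $\theta^0\in K$ such that
$$h\big((1-\delta)\zeta+\delta\theta^0\big)\le\delta^{-100n^2}\qquad\text{for all }\delta\in(0,1].$$

*Proof*

If $\zeta\in K$, take $\theta^0=\zeta$. Otherwise put $L=K-\zeta$, let $C$ be the cone generated by $L$, and let $\Omega=\operatorname{co}(L\cup\{0\})$. Then $\zeta+\Omega\subset D$. Since $L$ is a convex body not containing $0$, the cone $C$ has a barrier $\psi$ as above.

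Set $\tau=100n$, and let $W=e^{-\tau\psi}$ on $\operatorname{int}C$ and $W=0$ on the boundary of $C$. This function is continuous on $C$. Choose $\theta^0\in K$ so that $W_0=W(\theta^0-\zeta)>0$ is the maximum of $W$ on $L$. We claim that
$$h(\zeta+p)\,W(p)\le W_0\qquad\text{for all }p\in\Omega. \tag{5}$$
For $p=\delta(\theta^0-\zeta)$, property (B1) gives $W(p)=\delta^{\tau n}W_0$. Thus (5) implies the proposition.

Suppose that (5) fails, and let $p^*$ maximize its left side on the compact set $\Omega$. Then $p^*\in\operatorname{int}C$ and $p^*\notin L$, so $h^*=h(\zeta+p^*)>1$.

The ray through $p^*$ meets $L$ in an interval lying entirely beyond $p^*$. This interval contains an interior point of $L$, because $p^*\in\operatorname{int}C$. Hence $p^*\in\operatorname{int}\Omega$. By maximality,
$$h(\zeta+p)\le h^*e^{\tau(\psi(p)-\psi(p^*))}\qquad(p\in\Omega\cap\operatorname{int}C), \tag{6}$$
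with equality at $p^*$. Put $a=-\nabla\psi(p^*)$. A subgradient of $h$ at $\zeta+p^*$ exists, and it must equal the gradient $-\tau h^*a$ of the smooth majorant in (6). Since $a\cdot p^*=n$, we obtain
$$h(\zeta+p)\ge h^*\big(1+\tau(n-a\cdot p)\big)\qquad(p\in\mathbb R^n). \tag{7}$$
As $h\le1<h^*$ on $K$, (7) shows that $a\cdot p>n$ for all $p\in L$. Consequently every $p\in C$ with $a\cdot p=n$ belongs to $\Omega$.

Let $r=\tau^{-1/2}$, and consider the degenerate ellipsoid
$$E=\{k:\ a\cdot k=0,\ \|k\|_{p^*}\le r\}.$$
By (B2) and the preceding paragraph, $p^*+E\subset\Omega\cap\operatorname{int}C$. By (B2) and (6),
$$\max_{\zeta+p^*+E}h\le h^*e^{\tau r^2}=e\,h^*. \tag{8}$$

We verify the hypothesis of proposition 2.1 for this ellipsoid and $b=(r/n)p^*$. Let $s$ be an edge vector. Since $-g(-s)\le\zeta\cdot s\le g(s)$, some point of $L$ is orthogonal to $s$. Rescaling it gives $p\in C$ with $s\cdot p=0$ and $a\cdot p=n$.

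The vector $k=p-p^*$ satisfies $a\cdot k=0$. By (B1), it is orthogonal to $p^*$ in the inner product defined by $\nabla^2\psi(p^*)$. Hence (B3) gives $\|k\|_{p^*}\le\|p\|_{p^*}\le n$. It follows that $\pm(r/n)k\in E$, and
$$|s\cdot b|=(r/n)\,|s\cdot k|\le\max_{k'\in E}s\cdot k',$$
which is the required hypothesis.

Now $a\cdot b=r$ and $\tau\mu r=5$. Using (7), proposition 2.1, (8) and $h\ge0$, we find
$$6h^*\le h(\zeta+p^*-\mu b)\le2e\,h^*.$$
This contradicts $e<3$. ∎

**PROPOSITION 2.3**

For all $z\in\operatorname{int}P$, $w\in\mathbb R^n$ and $\delta\in(0,1)$,
$$(1-\delta)\,\rho_z(w)\le\delta^{-100n^2}g_z(w)+\delta\,g_z(-w), \tag{9}$$
$$\rho_z(w)\le n\,g_z(w)+(n-1)\,\rho_z(-w), \tag{10}$$
$$\rho_z(w)\le4n^{3/2}\big(g_z(w)+g_z(-w)\big). \tag{11}$$

*Proof*

Take $z=0$, and let $\zeta$ attain the maximum in (3). If $T>0$ and $h(\theta)\le T$, then $\theta\cdot w\le Tg(w)$. Proposition 2.2 thus gives
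$$(1-\delta)\,\zeta\cdot w+\delta\,\theta^0\cdot w\le\delta^{-100n^2}g(w).$$
Since $-\theta^0\cdot w\le g(-w)$, this proves (9).

For (10), write $-w=s^1+\dots+s^n$ with edge vectors $s^j$, possibly zero, such that $\sum_jg(s^j)=\rho(-w)$. From $-s^i=w+\sum_{j\ne i}s^j$ we get
$$g(-s^i)\le g(w)+\sum_{j\ne i}g(s^j).$$
Summing over $i$ proves (10), because $w=\sum_i(-s^i)$.

For (11), John's theorem [7] provides a point $\theta$ and an ellipsoid $E$ centred at $0$ with $\theta+E\subset K\subset\theta+nE$. The vector $b=(\zeta-\theta)/n$ then satisfies the hypothesis of proposition 2.1. With $\lambda=\mu/n$ we obtain $h((1-\lambda)\theta+\lambda\zeta)\le2$. Hence $\lambda\,\zeta\cdot w\le2g(w)+g(-w)$, which implies (11). ∎

We now pass from polyhedra to functions.

**DEFINITION 2.2**

A function $u:P\to[0,\infty)$ satisfies the *edge inequality* (EI) if
$$u((1-t)x+ty)\ge t\,u(y)$$
whenever $x,y\in P$, $t\in[0,1]$ and $y-x$ is an edge vector.

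In particular, EI holds if $u\ge0$ and $-u$ is edge-convex.

**PROPOSITION 2.4**

Let $u$ satisfy EI, and let $x,y\in P$. Put $w=x-y$ and $z(\sigma)=y+\sigma w$, and assume that $z(\sigma)\in\operatorname{int}P$ for $0<\sigma<1$. Then $u$ is continuous on $\operatorname{int}P$, and
$$u(z(\sigma))\ge u(y)\exp\Big(-\int_0^\sigma\rho_{z(\lambda)}(w)\,d\lambda\Big)\qquad(0<\sigma<1).$$

*Proof*

Let $z\in\operatorname{int}P$, and let $s$ be an edge vector with $g_z(s)<1$. Apply EI on the segment $[z,z+s/\lambda]$ and let $\lambda\downarrow g_z(s)$. This gives
$$u(z+s)\ge(1-g_z(s))\,u(z). \tag{12}$$

If $P=\{x:a^i\cdot x\le\beta_i\}$ with all $a^i\neq0$, then $g_z(s)$ is the maximum of $0$ and the numbers $a^i\cdot s/(\beta_i-a^i\cdot z)$. It is therefore continuous in $z$. So is $\rho_z(w)$, being a minimum over finitely many basic solutions that do not depend on $z$.

For $z'$ near $z$, expand $z'-z$ in a fixed basis of edge vectors and apply (12) $n$ times. We get $u(z')\ge(1-O(|z'-z|))u(z)$, and the same inequality with $z$ and $z'$ exchanged. Hence $u$ is continuous on $\operatorname{int}P$.

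Next take a decomposition $w=\sum_js^j$ attaining $\rho_z(w)$, and apply (12) successively to the steps $\eta s^j$. As $\eta\downarrow0$,
$$u(z+\eta w)\ge\big(1-\eta\rho_z(w)-o(\eta)\big)\,u(z).$$
Thus, for $\sigma_0\in(0,1)$, the continuous function
$$\sigma\mapsto u(z(\sigma))\exp\int_{\sigma_0}^\sigma\rho_{z(\lambda)}(w)\,d\lambda$$
has nonnegative lower right Dini derivative everywhere on $(0,1)$. It is therefore nondecreasing. It remains to show that $\liminf_{\sigma\downarrow0}u(z(\sigma))\ge u(y)$.

Let $G$ be the smallest face containing $y$, and let $v$ be a vertex of $G$. The vector $x-v$ is a sum of edge vectors that are feasible directions at $v$. They are also feasible at $y$, since every constraint active at $y$ is active at $v$. The vector $v-y$ is a sum of edge vectors of $G$, and these are feasible at $y\in\operatorname{ri}G$.

Hence $w=s^1+\dots+s^k$ with edge vectors feasible at $y$. For some $\eta>0$, all points $y+\sum_j\lambda_js^j$ with $0\le\lambda_j\le\eta$ lie in $P$. Applying EI $k$ times gives $u(z(\sigma))\ge(1-\sigma/\eta)^ku(y)$ for small $\sigma>0$, as required. ∎

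**THEOREM 2.1**

Let $P\subset\mathbb R^n$ be a polyhedron with a vertex. Every function $u:P\to[0,\infty)$ satisfying EI satisfies (1), with $c_n$ given by (2).

*Proof*

We may assume that $x\ne y$ and $0<t<1$. Property EI passes to faces, and $c_nt^n$ decreases with $n$. Replacing $P$ by the smallest face containing $x$ and $y$, and working in its affine hull, we may assume the hypotheses of proposition 2.4. Since $x,y\in P$,
$$g_{z(\sigma)}(w)\le\frac1{1-\sigma},\qquad g_{z(\sigma)}(-w)\le\frac1\sigma .$$

For $0<\sigma\le1/2$, apply (9) with $\delta=\sigma^{1/m}$. Then $\delta^{-100n^2}=\delta/\sigma$, and so
$$\rho_{z(\sigma)}(w)\le\kappa(\sigma):=\frac{3\sigma^{1/m-1}}{1-\sigma^{1/m}} .$$
Exchanging $x$ and $y$ gives $\rho_{z(\sigma)}(-w)\le\kappa(1-\sigma)$ for $1/2\le\sigma<1$. On this interval, (10) yields
$$\rho_{z(\sigma)}(w)\le\frac n{1-\sigma}+(n-1)\,\kappa(1-\sigma).$$

The function $\kappa$ is integrable at $0$. Indeed, since $1-2^{-1/m}\ge1/(2m)$,
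$$J:=\int_0^{1/2}\kappa(\sigma)\,d\sigma=-3m\log(1-2^{-1/m})\le3m\log(2m).$$
It follows that
$$\int_0^{1-t}\rho_{z(\sigma)}(w)\,d\sigma\le nJ+n\log(1/t).$$
As $z(1-t)=(1-t)x+ty$, proposition 2.4 gives (1). ∎

## 3. The set of nearly optimal points

From now on $u=v(\mathrm{DP})-f$.

**THEOREM 3.1**

Let $f$ be edge-convex on a polyhedron $P\subset\mathbb R^n$ with a vertex. If $P$ is unbounded, assume that $f$ is bounded above. Then $v(\mathrm{CP})=v(\mathrm{DP})$, and for all $x,y\in P$ and $t\in[0,1]$,
$$v(\mathrm{DP})-f((1-t)x+ty)\ge c_n\,t^n\,\big(v(\mathrm{DP})-f(y)\big).$$

*Proof*

The equality of the values is known (see [16, 17]), and we recall the argument. Let $z\in\operatorname{ri}F$, where $F$ is a face of positive dimension. A line through $z$ parallel to an edge of $F$ meets $F$ in a segment or a half-line, on which $f$ is convex and bounded above. At some endpoint, which lies in a smaller face, $f$ is at least $f(z)$.

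Induction on $\dim F$ gives $u\ge0$. Therefore $u$ satisfies EI, and theorem 2.1 applies. ∎

If $z\in\operatorname{ri}F$ and $y\in F$, then $z=(1-t)x+ty$ for some $x\in F$ and $t>0$. Thus $u(z)=0$ forces $u=0$ on $F$, which is Tardella's equivalence theorem. The following corollaries are stable versions of it. We call $z\in P$ *$\varepsilon$-optimal* if $u(z)\le\varepsilon$.

**COROLLARY 3.1.1**

Under the assumptions of theorem 3.1, let $z$ be $\varepsilon$-optimal.

(i) In every representation $z=\sum_i\lambda_iy^i$ as a convex combination of points of $P$ with positive weights, each $y^i$ is $\varepsilon/(c_n\lambda_i^n)$-optimal.

(ii) If $z$ is the centroid of a bounded face $F$ of dimension $k\ge1$, then every point of $F$ is $(k+1)^k\varepsilon/c_k$-optimal.

*Proof*

For (i), take $y=y^i$ and $t=\lambda_i$. For (ii), let $y\in F$. The classical inclusion $-(F-z)\subset k(F-z)$ shows that $x=z-(y-z)/k\in F$. Apply theorem 2.1 to $u$ on $F$, in its affine hull, with $t=1/(k+1)$. ∎

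**COROLLARY 3.1.2**

Let $f$ be edge-convex and nonconstant on a polytope $P\subset\mathbb R^n$. Let $\gamma$ be the least positive value of $u$ at the centroid of a face, vertices included. Then for all $z\in P$,
$$\operatorname{dist}(z,P_{\max})\le(n+1)\operatorname{diam}(P)\Big(\frac{u(z)}{c_n\gamma}\Big)^{1/n}.$$

*Proof*

The number $\gamma$ exists, because the centroid of $P$ is not optimal. By barycentric subdivision, $z$ is a convex combination of the centroids of at most $n+1$ nested faces. By (1), the nonoptimal centroids among these have total weight
$$\Lambda\le(n+1)\big(u(z)/(c_n\gamma)\big)^{1/n}.$$
If $\Lambda=1$, the assertion is immediate. Otherwise, the optimal centroids in the combination all lie in the largest of their faces, which is contained in $P_{\max}$. Their normalized combination is thus an optimal point within distance $\Lambda\operatorname{diam}(P)$ of $z$. ∎

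Away from the boundary there is an estimate with a much smaller dependence on $n$. Let $P$ be a polytope and let $x,y\in\operatorname{ri}P$ be distinct. Let $[x',y']$ be the chord of $P$ through them, with the points in the order $x',x,y,y'$. Their Hilbert distance is
$$d_H(x,y)=\log\frac{|x'-y|\,|y'-x|}{|x'-x|\,|y'-y|}.$$

**PROPOSITION 3.1**

If $f$ is edge-convex and nonconstant on a polytope $P\subset\mathbb R^n$, then
$$|\log u(x)-\log u(y)|\le4n^{3/2}\,d_H(x,y)\qquad(x,y\in\operatorname{ri}P).$$

*Proof*

Work in the affine hull of $P$. By theorem 3.1, $u>0$ on $\operatorname{ri}P$. In the notation of proposition 2.4, direct integration gives
$$d_H(x,y)=\int_0^1\big(g_{z(\sigma)}(w)+g_{z(\sigma)}(-w)\big)\,d\sigma .$$
Combine (11) with proposition 2.4, let $\sigma\uparrow1$, and then exchange $x$ and $y$. ∎

*Remark 3.1*

It is also shown in [16] that quasi-convexity along the edge directions of a polytope guarantees an optimal vertex. No inequality like (1) holds under that weaker assumption. For $f(x)=\min\{x,1/2\}$ on $[0,1]$ we have $u(1/2)=0<u(0)$.

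## 4. The box and simplex cases

**PROPOSITION 4.1**

If $P\subset\mathbb R^n$ is a box or a simplex and $f$ is edge-convex, then
$$u((1-t)x+ty)\ge(1-t)^nu(x)+t^nu(y)\qquad(x,y\in P,\ t\in[0,1]).$$

*Proof*

We first write $y-x=s^1+\dots+s^n$, with edge vectors such that $x+\sum_j\lambda_js^j\in P$ for all $\lambda\in[0,1]^n$. For a box, take the coordinate components of $y-x$.

For a simplex, use barycentric coordinates. Repeatedly transfer weight from a coordinate above its value at $y$ to one below it, until one of the two reaches that value. The last transfer settles two coordinates, so at most $n$ transfers occur. Each coordinate changes in one direction only, which gives the required inclusion.

The function $\lambda\mapsto u(x+\sum_j\lambda_js^j)$ is nonnegative and concave in each variable. Its value at $(t,\dots,t)$ is therefore at least
$$\sum_{S\subset\{1,\dots,n\}}t^{|S|}(1-t)^{n-|S|}\,u\Big(x+\sum_{j\in S}s^j\Big).$$
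Keep only the terms $S=\emptyset$ and $S=\{1,\dots,n\}$. ∎

*Remark 4.1*

The same proof applies to any polytope if $f$ is convex along all its circuits. The vectors $s^j$ are then supplied by conformal decomposition [14].

*Remark 4.2*

The function $f(x)=-x_1\cdots x_n$ is edge-convex on $[0,1]^n$ and on the simplex $\{x\ge0:\sum_ix_i\le1\}$. In both cases $v(\mathrm{DP})=0$ and $u(ty)=t^nu(y)$. Taking $x=0$ shows that the exponent in (1) cannot be lowered, even with a constant depending on $P$ and $f$.

The point $(t,\dots,t)$ has gap $t^n$ and distance $t$ from $P_{\max}$, so the exponent in corollary 3.1.2 is also optimal. Comparing this point with $(2t,\dots,2t)$ as $t\downarrow0$ shows that the factor $4n^{3/2}$ in proposition 3.1 cannot be replaced by a number smaller than $n$.

## 5. The zonotope case

Proposition 4.1 might suggest that (1) always holds with constant 1. This fails for zonotopes, even if the exponent is increased.

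**PROPOSITION 5.1**

(i) For every $\alpha>0$ there are a zonotope $P\subset\mathbb R^3$, an edge-convex quadratic function $f$, points $x,y\in P$ and $t\in(0,1)$ such that $u((1-t)x+ty)<t^\alpha u(y)$.

(ii) Any constant for which (1) holds for all edge-convex functions on all zonotopes in $\mathbb R^n$ is at most $(680/729)^{\lfloor n/3\rfloor}$.

*Proof*

For an integer $p\ge4$ let
$$s^j=\Big(\cos\frac{2\pi j}p,\ \sin\frac{2\pi j}p,\ 1\Big),\qquad Z_p=\sum_{j=1}^p[0,s^j].$$
Every edge of $Z_p$ is parallel to some $s^j$. Put
$$q(x)=x_3^2-x_1^2-x_2^2,\qquad\beta=\frac1{2-2\cos(2\pi/p)},\qquad u_p(x)=1-x_3+\beta q(x).$$
Since $q(s^j)=0$, the function $u_p$ is affine along every edge direction. Moreover,
$$u_p\Big(\sum_j\lambda_js^j\Big)=1-\sum_j\lambda_j+2\beta\sum_{i<j}\Big(1-\cos\frac{2\pi(i-j)}p\Big)\lambda_i\lambda_j .$$
At a 0–1 vector with $k$ ones, this is at least $1-k+k(k-1)/2=(k-1)(k-2)/2\ge0$. Being affine in each $\lambda_j$, it is nonnegative on $[0,1]^p$. Also $u_p(s^1)=0$. By theorem 3.1, the function $f=-u_p$ has $v(\mathrm{DP})=0$, so its gap is $u_p$.

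Take $y=0$, $x=\sum_js^j=(0,0,p)$ and $t=1-\sigma$. Then $u_p(y)=1$ and
$$u_p((1-t)x+ty)=1-p\sigma+\beta p^2\sigma^2. \tag{13}$$
If $p>\alpha$, this is less than $(1-\sigma)^\alpha$ for small $\sigma>0$. This proves (i).

For $p=4$ and $t=9/10$, the value in (13) is $0.68=(680/729)\,t^3$. Let $P$ be the product of $\lfloor n/3\rfloor$ copies of $Z_4$ and $n-3\lfloor n/3\rfloor$ copies of $[0,1]$. Let $-f$ be the product of the corresponding copies of $u_4$ and the remaining coordinates. Then $f$ is affine along every edge direction of $P$, and $v(\mathrm{DP})=0$.

Choose $x,y$ as above in each copy of $Z_4$, and $x=0$, $y=1$ in each interval. Then $u(y)=1$, while for $t=9/10$,
$$u((1-t)x+ty)=(680/729)^{\lfloor n/3\rfloor}\,t^n .$$
This proves (ii). ∎

*Remark 5.1*

A bound $\rho_z(w)\le\alpha\,g_z(w)$ would give $u((1-t)x+ty)\ge t^\alpha u(y)$ in the example above, by proposition 2.4. Hence no such bound holds with $\alpha$ depending only on $n$, already for $n=3$. The term involving $-w$ in (9) therefore cannot be omitted.
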